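# A fourth-root law for integral routing without extra wire length

Claude

*Autonomous unpublished manuscript*

## Abstract

Klein, Plotkin, Stein and Tardos route $k$ wires in an $n$-node network with channel width $w+O(\sqrt{w\log n})$, where $w=\Omega(\log n)$ is the optimum. This error term can exceed $\sqrt k$. We determine, up to logarithmic factors, how small the error can be made by a method that rounds a fractional routing without increasing the total wire length. The answer is $\min\{n,k\}^{1/4}$.

We construct undirected networks with edge lengths, with $k=\Theta(n)$, in which shortest-path routing has additive integrality gap $\Omega(n^{1/4}/\log n)$. The best width of a shortest-path routing is also NP-hard to approximate within an additive $(n+k)^{1/4-\epsilon}$. Conversely, we show that every fractional routing, in any directed or undirected network, can be rounded with error $O(\min\{n,k\}^{1/4}\log^2 n)$ and no increase in length. When wires may be arbitrarily long, we prove weaker gaps: $\Omega(n^{1/8}/\log n)$ in directed networks and $\Omega(n^{1/22})$ in undirected networks.

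## 1 Introduction

In the channel width problem we are given a network with $n$ nodes and $m$ edges, together with $k$ pairs of terminals, called *wires*. We must choose a path for each wire so as to minimize the *width*, the largest number of paths through an edge. Allowing wires to split gives the unit-capacity concurrent flow problem. Let $w_{\min}$ and $w^*$ be the integral and fractional optima.

When $w_{\min}=\Omega(\log n)$, the randomized rounding of Raghavan and Thompson [17] achieves width $w_{\min}+O(\sqrt{w_{\min}\log n})$. Klein, Plotkin, Stein and Tardos [14, Theorem 1.4] obtain this guarantee much faster, by rerouting one wire at a time. Since $w_{\min}$ can be of order $k$, the error term can be of order $\sqrt{k\log n}$. In this paper we ask how large the error must be as a function of the size of the instance.

Suppose that edges also have lengths. Call a routing *geodesic* if it uses only shortest paths, or equivalently, if its total length is as small as possible. Randomized rounding takes geodesic routings to geodesic routings, as does any method that never increases total length. Our first result limits all such methods.

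**Theorem 1.1** For infinitely many $N$ there is an undirected instance, with $n,m,k=\Theta(N)$ and positive integer lengths $O(N)$, that has a geodesic fractional routing of width $w=\Theta(\sqrt N)$, while every geodesic integral routing has width $w+\Omega(N^{1/4}/\log N)$. Moreover, for every fixed $\epsilon>0$, the minimum width of a geodesic integral routing in an undirected network is NP-hard to approximate within an additive $(n+k)^{1/4-\epsilon}$.

The exponent $1/4$ is the correct one in both statements.

**Theorem 1.2** Given a fractional routing in a directed or undirected network with nonnegative edge lengths, a randomized algorithm finds, in expected polynomial time, an integral routing of no greater total length in which the load of each edge has grown by $O(\min\{n,k\}^{1/4}\log^2 n)$.

In particular, $w_{\min}\le w^*+O(\min\{n,k\}^{1/4}\log^2 n)$ in every instance. This improves the error term of [14, 17] once $w_{\min}$ is well above $\sqrt{\min\{n,k\}}\log^3 n$. Our algorithm uses linear programming, and we do not claim to match the running time of [14].

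Polynomial error remains necessary when length is ignored altogether.

**Theorem 1.3** For infinitely many $N$ there is a directed acyclic instance with $n,m,k=\Theta(N)$ and $w_{\min}\ge w^*+\Omega(N^{1/8}/\log N)$. For every fixed $\epsilon>0$, it is NP-hard to approximate $w_{\min}$ in directed acyclic networks within an additive $(n+k)^{1/8-\epsilon}$.

**Theorem 1.4** For infinitely many $n$ there is an undirected instance with $n$ nodes, polynomially many wires, and $w_{\min}\ge w^*+\Omega(n^{1/22})$.

Table 1 collects these bounds. We do not determine the exponent for arbitrary paths.

| Routing problem | Gap at least | Gap at most |
|---|---|---|
| Shortest paths | $n^{1/4}/\log n$ | $n^{1/4}\log^2 n$ |
| Arbitrary paths, directed | $n^{1/8}/\log n$ | $n^{1/4}\log^2 n$ |
| Arbitrary paths, undirected | $n^{1/22}$ | $n^{1/4}\log^2 n$ |

Table 1: Worst-case additive integrality gaps, up to constant factors.

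To our knowledge, the best earlier upper bounds in terms of $n$ or $k$ had exponent $1/2$. If the flow paths have at most $d$ edges, the rounding theorem of Karp et al. [13] gives error $O(d)$. Bansal and Nagarajan [4] obtain $O(\sqrt d\log n)$ by discrepancy methods. The known lower bounds for general networks are multiplicative: order $\log n/\log\log n$ for directed networks [9], and $\log\log n/\log\log\log n$ for undirected networks [2]. They concern instances of very small width and do not give polynomial additive gaps.

The closest earlier work is that of Bodwin, Deng, Gao, Hoppenworth, Upadhyay and Wang [5]. They showed that systems of *unique* shortest paths in undirected graphs have worst-case hereditary discrepancy $n^{1/4}$, up to logarithmic factors. Their lower bound uses the hopset construction of Bodwin and Hoppenworth [6]. The path systems in our Section 3 are explicit versions of the hopset and shortcut constructions of [6], and the idea of analyzing them through traces comes from [5]. We convert these systems into routing instances of uniform capacity and into hardness reductions. Amplifying hardness with a well-conditioned matrix follows Charikar, Newman and Nikolov [7].

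The upper bound of [5] requires that two paths never separate and meet again, which the paths of a multicommodity flow may do many times. Our algorithm instead makes new paths. It cuts the flow paths at a few hub nodes and treats all pieces joining the same two hubs as interchangeable.

## 2 Preliminaries and Definitions

Networks have no parallel edges, and logarithms are to base 2. A *fractional routing* gives each wire nonnegative weights, summing to 1, on paths from its source to its sink. It is *integral* if every weight is 0 or 1. The *load* $f(e)$ is the total weight of the paths through $e$, and the width is $\max_e f(e)$. Given lengths $\ell\ge0$, the *total length* is $\sum_e\ell(e)f(e)$.

The lower bounds use the restricted invertibility theorem in the following form.

**Theorem 2.1** (Marcus, Spielman and Srivastava [16, Theorem 4.1 and Section 4.1]) Let $A$ be a matrix with $M$ columns, let $B=A^TA$, and let $\rho=(\operatorname{tr}B)^2/\operatorname{tr}(B^2)$. For every integer $s\le\rho$ there are $s$ columns forming a matrix whose least singular value $\sigma$ satisfies
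$$\sigma^2\ge\bigl(1-\sqrt{s/\rho}\bigr)^2\,\frac{\operatorname{tr}B}{M}.$$
They can be found in deterministic polynomial time, with an inverse polynomial loss in $\sigma^2$.

**Corollary 2.2** Let $A$ be a 0-1 matrix with $M$ columns $A_P$, each containing $L$ ones. Suppose that $\sum_Q\langle A_P,A_Q\rangle^2\le\kappa L^2$ for every $P$. In polynomial time we can find a set $S$ of $\lfloor M/(4\kappa)\rfloor$ columns such that every vector $\xi$ supported on $S$ satisfies
$$\|A\xi\|_2^2\ge \tfrac L5\|\xi\|_2^2. \tag{1}$$

*Proof:* We have $\operatorname{tr}B=ML$ and $\operatorname{tr}(B^2)\le M\kappa L^2$, so $\rho\ge M/\kappa$. Theorem 2.1 gives $\sigma^2\ge L/4$, and replacing 4 by 5 absorbs the algorithmic loss. ∎

The algorithm uses two ways of choosing signs.

**Lemma 2.3** Let $v_1,\dots,v_p\in\mathbf R^m$, where $p$ and $m$ are polynomial in $n$, and let $\ell\in\mathbf R^m$. In expected polynomial time we can find signs such that $v=\sum_j\pm v_j$ satisfies $\langle\ell,v\rangle\le0$ and whichever one of the following we choose:

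(a) $|v(e)|\le\bigl(2\ln(4m)\sum_jv_j(e)^2\bigr)^{1/2}$ for every coordinate $e$;

(b) $\|v\|_\infty=O(\sqrt{\log n})\cdot\max_j\|v_j\|_2$.

*Proof:* By Hoeffding's inequality, random signs satisfy (a) with probability at least $1/2$. Statement (b) is Banaszczyk's bound for the Komlós problem, made algorithmic by Bansal, Dadush and Garg [3]. If $\langle\ell,v\rangle>0$, reverse all the signs. ∎

## 3 Nearly independent tracks

In this section we construct many forced paths whose incidence vectors are far from linearly dependent.

Let $L=2^d$ be sufficiently large. For $0\le j<2L$, define the *price* $p(j)$ by reversing the $d$-bit representation of $j\bmod L$ and adding 1. Each price in $\{1,\dots,L\}$ occurs twice. We use a group $\Gamma$ and elements $g_j\in\Gamma$, chosen in one of two ways.

- In the *geodesic version*, $\Gamma=\mathbf Z_{2L+1}$ and $g_j=1$.
- In the *directed version*, $\Gamma=\mathbf Z_{2L+1}\times\mathbf Z_{2L^2+1}$ and $g_j=(1,p(j))$.

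The graph $D$ has a node $(j,\gamma)$ for each *level* $0\le j\le2L$ and each $\gamma\in\Gamma$. For $j<2L$, two arcs leave $(j,\gamma)$. The *flat* arc goes to $(j+1,\gamma)$ and has price 0. The *rising* arc goes to $(j+1,\gamma+g_j)$ and has price $p(j)$.

For $\gamma\in\Gamma$ and a *slope* $r\in\{1,\dots,L\}$, the *track* $(\gamma,r)$ is the path from $(0,\gamma)$ to level $2L$ that rises at step $j$ exactly when $p(j)\le r$. Every node lies on exactly one track of each slope. The number of tracks is $N=L|\Gamma|$. This is $\Theta(L^2)$ in the geodesic version and $\Theta(L^4)$ in the directed version.

**Lemma 3.1** In the geodesic version, every subpath of a track is the unique cheapest directed path between its ends. In the directed version, it is the only directed path between its ends.

*Proof:* It suffices to consider whole tracks, since an alternative to a subpath can be substituted into the track. A path rises at most $2L$ times, so its ends determine the number of rises. A track of slope $r$ rises at the $2r$ cheapest steps, and every other set of $2r$ steps costs strictly more. In the directed version the ends also determine the total price, because that price is at most $L(L+1)\le2L^2$. ∎

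Let $A_1$ be the node-by-track incidence matrix of levels $0,\dots,L-1$, and let $A_2$ be that of levels $L,\dots,2L-1$. Each is an $N\times N$ matrix with $L$ ones per column. Put $\kappa=9+8\ln L$.

**Lemma 3.2** In time polynomial in $L$ we can find a set $S$ of at least $N/(64\kappa^2)$ tracks such that (1) holds for both $A_1$ and $A_2$.

*Proof:* Consider tracks of slopes $r$ and $r+s$, where $s>0$. The difference of their first group coordinates increases by one at each step with $r<p(j)\le r+s$, and is otherwise constant. There are fewer than $2L+1$ such steps. Hence no such step occurs between two common nodes of the tracks.

The set $\{r,\dots,r+s-1\}$ contains an aligned dyadic interval of some length $2^b>s/4$. Under bit reversal, this interval corresponds to a residue class of $j$ modulo $L/2^b$. The two tracks therefore share at most $L/2^b\le4L/s$ nodes.

Fix a column of $A_1$ or $A_2$. Its inner products with the columns of any one slope sum to $L$. The sum of the squares of all its inner products is thus at most
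$$L^2+2\sum_{s=1}^{L-1}L\cdot\frac{4L}{s}\le\kappa L^2.$$
Apply Corollary 2.2 to $A_1$, and then to the surviving columns of $A_2$. Each application keeps at least a $1/(8\kappa)$ fraction of the columns, and (1) is inherited by subsets. ∎

## 4 Amplifying a small obstruction

In this section we prove Theorems 1.1 and 1.3. Each track of $S$ will carry its own copy of a small partition problem. If that problem has no solution, every track makes an error somewhere, and Lemma 3.2 keeps these errors from cancelling.

### 4.1 Templates

A *template* is a tripartite graph $F$, with parts $X,Y,Z$ of a common size $a$, in which every node lies in a triangle. A *partition* is a set of disjoint triangles covering all nodes. A *fractional partition* gives nonnegative weights to triangles so that each node receives total weight 1.

**Lemma 4.1** There is a template $F_0$ with $a=4$ that has a fractional partition but no partition. Deciding whether a template has a partition is NP-hard.

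*Proof:* Let $Y\cup Z$ form a cycle of length 8 that alternates between $Y$ and $Z$. For each of the four pairs of opposite edges, join a node of $X$ to their four ends. There are eight triangles and each node lies in two, so weight $1/2$ gives a fractional partition. A partition would use alternate edges of the cycle. These form only two opposite pairs, so they cannot cover $X$.

For hardness, apply the standard gadget for partition into triangles [10] to three-dimensional matching, assuming that every element occurs in a triple. For each triple and each of its elements $u$, add new nodes $u',u'',u^*$ and the triangles $\{u,u',u''\}$ and $\{u^*,u',u''\}$. Put $u^*$ in the part of $u$, and put $u',u''$ in the other two parts. Finally, join the three starred nodes of the triple.

A gadget's new nodes can be covered in exactly two ways. One uses the starred triangle and covers all three original elements. The other covers none of them. Partitions therefore correspond to perfect three-dimensional matchings. ∎

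### 4.2 The network

Fix a template $F$ and the set $S$ of Lemma 3.2. Give each $y\in Y$ a copy of levels $0,\dots,L$ of $D$, and give each $z\in Z$ a copy of levels $L,\dots,2L$. Split every node of every copy into an arc, called a *gate*, so that entering arcs end at its tail and leaving arcs start at its head.

For each $x\in X$ and $\gamma\in\Gamma$, add a source $s_{x,\gamma}$ and a sink $t_{x,\gamma}$. For every $\gamma$, add the following *connectors*:

- from $s_{x,\gamma}$ to gate $(0,\gamma)$ of $y$, for each edge $xy$ of $F$;
- from gate $(L,\gamma)$ of $y$ to gate $(L,\gamma)$ of $z$, for each edge $yz$ of $F$;
- from gate $(2L,\gamma)$ of $z$ to $t_{x,\gamma}$, for each edge $xz$ of $F$.

The network is layered, with every arc going from one layer to the next.

In the directed version, we call every directed path *admissible*. In the geodesic version, we forget the directions and give each edge length $L^2$ plus its price, where gates and connectors have price 0. The admissible paths are then the shortest paths. If two nodes are joined by a forward path, all shortest paths between them are forward. Indeed, any other path has at least two extra edges, and $2L^2>L(L+1)$.

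There are two kinds of wires.

- For each track $P\in S$, running from $(0,\gamma)$ to $(2L,\gamma')$, and each $x\in X$, a *free wire* $(x,P)$ joins $s_{x,\gamma}$ to $t_{x,\gamma'}$.
- For each track $P\notin S$ and each $u\in Y\cup Z$, a *fixed wire* joins the tail of the first gate of $P$ in the copy of $u$ to the head of its last gate in that copy.

Thus $n,k=\Theta(aN)$, and $m=\Theta(N)$ for a fixed template.

By Lemma 3.1, a fixed wire has just one admissible path, along its track. A forward path for $(x,P)$ passes through the copies of some $y$ and $z$ that form a triangle with $x$. It projects to a path of $D$ with the same ends as $P$. By Lemma 3.1 again, the admissible paths for $(x,P)$ correspond exactly to the triangles containing $x$, and all of them follow $P$.

**Lemma 4.2** If $F$ has a fractional partition, there is a fractional routing of width $L$ on admissible paths. If $F$ has a partition, there is an integral one.

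*Proof:* For each $P\in S$, route the wires $(x,P)$ according to the given weights. Every track, in $S$ or not, then carries one unit in every copy. Each node of $D$ lies on $L$ tracks, so each gate has load $L$. For any other edge, there is an adjacent gate through which all of its flow passes. ∎

**Lemma 4.3** If $F$ has no partition, every integral routing on admissible paths has width at least
$$L+\frac{\sqrt L}{26\,\kappa\,a^{3/2}}.$$

*Proof:* For $u\in Y\cup Z$ and $P\in S$, let $\xi_u(P)+1$ be the number of free wires of $P$ that use the copy of $u$. Set $\xi_u(P)=0$ for $P\notin S$. Then
$$\sum_{y\in Y}\xi_y=\sum_{z\in Z}\xi_z=0. \tag{2}$$
For each $P\in S$, the triangles chosen by its wires do not form a partition, so some $\xi_u(P)$ is a nonzero integer. Hence $\|\xi_u\|_2^2\ge|S|/(2a)$ for some $u$. Suppose that $u\in Y$; the other case is the same with $A_2$ in place of $A_1$.

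For $y\in Y$ and a node $v$ in levels $0,\dots,L-1$, gate $v$ of $y$ has load $L+(A_1\xi_y)(v)$. By Lemma 3.2,
$$\|A_1\xi_u\|_2^2\ge\frac L5\cdot\frac{|S|}{2a}\ge\frac{LN}{640\,a\kappa^2}.$$
There are $N$ rows, so $|(A_1\xi_u)(v)|\ge\sqrt L/(26\kappa\sqrt a)$ for some $v$. By (2), the $a$ numbers $(A_1\xi_y)(v)$ sum to zero. One of them is therefore at least $\sqrt L/(26\kappa a^{3/2})$. ∎

### 4.3 Gaps and hardness

*Proof of Theorems 1.1 and 1.3:* With the template $F_0$, Lemmas 4.2 and 4.3 give a gap of $\Omega(\sqrt L/\log L)$. This is $\Omega(N^{1/4}/\log N)$ in the geodesic version and $\Omega(N^{1/8}/\log N)$ in the directed version.

For hardness, take an arbitrary template. Let $L$ be the least power of two exceeding both $a^{1/\epsilon}$ and a sufficiently large constant depending on $\epsilon$. The construction takes deterministic polynomial time. The optimum is at most $L$ if the template has a partition. Otherwise it is at least $L+\Omega(L^{1/2-3\epsilon/2}/\log L)$.

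In the geodesic version,
$$(n+k)^{1/4-\epsilon}=O(a^{1/4}L^{1/2-2\epsilon})=O(L^{1/2-7\epsilon/4}).$$
In the directed version, $(n+k)^{1/8-\epsilon}=O(a^{1/8}L^{1/2-4\epsilon})$, which is smaller still. Both quantities are of lower order than the gap, so such an approximation would decide the NP-hard problem of Lemma 4.1. ∎

The lengths in Theorem 1.1 can also be made to arise from the concurrent flow problem itself, as an optimal dual solution. This gives a bound for instances that come with no lengths.

**Corollary 4.4** For infinitely many $n$ there is an undirected instance with the following property. Every integral routing in which each wire uses a path that it uses in some optimal fractional routing has width $w^*+\Omega(n^{1/4}/\log n)$.

*Proof:* Use $F_0$ and the geodesic version. Consider the incidence vectors of the tracks of $S$ on levels $0$, $L$ and $2L$. Over $\mathbf Z_2$, their sum equals the sum of at most $3|\Gamma|=o(|S|)$ of them. Remove those tracks from $S$; this changes only the constant in Lemma 4.3. Each node of these three levels now lies on an even number of tracks of $S$. Hence the half-integral routing $f$ of Lemma 4.2 has integral loads on the connectors, as it does on all other edges.

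For each edge $e$, add $L-f(e)$ wires joining its ends, and route them on $e$, which is their unique shortest path. We obtain a geodesic routing with load $L$ on every edge. Every routing therefore has total length at least $L\sum_e\ell(e)$. It follows that $w^*=L$ and that every optimal fractional routing is geodesic. Lemma 4.3 applies to the original wires. ∎

## 5 Arbitrary paths in undirected networks

In this section we prove Theorem 1.4. A wire can now leave its track by travelling backward. We arrange that doing so consumes capacity on a scarce class of edges, while the rounding error appears on a plentiful class. The construction combines Hesse's alternation of coordinates [11] with the replacement of nodes by complete bipartite graphs, as in the spanner lower bound of Abboud and Bodwin [1].

### 5.1 The construction

Let $q$ be large, and now put $\Gamma=\mathbf Z_{q(q+1)+1}^3\times\mathbf Z_{q^2(q+1)+1}$. The graph $D$ has levels $0,\dots,q+1$, each a copy of $\Gamma$. At step $j$, each node has one leaving arc for every $t\in\{1,\dots,q\}$. That arc adds $t$ to coordinate $j\bmod3$ among the first three, and adds $t^2$ to the last coordinate.

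A track is specified by a starting node and a triple $(r_0,r_1,r_2)\in\{1,\dots,q\}^3$. It uses $t=r_{j\bmod 3}$ at step $j$. There are $N=q^3|\Gamma|=\Theta(q^{12})$ tracks.

Each track is the only directed path between its ends. To see this, note that the ends determine the sum of the values $t$ in each of the three classes of steps, as well as the sum of all their squares. Given the first three sums, the last is minimized only when $t$ is constant in each class.

A *turn* is a pair of consecutive arcs. There are $N$ turns, but at most $2N/q$ arcs. Each track has $q$ turns, each turn lies on $q$ tracks, and each arc lies on $q^2$ tracks. If two tracks share two turns, then by uniqueness they share three consecutive arcs, and so they coincide.

Let $A$ be the turn-by-track incidence matrix. The squared inner products of any column sum to at most $q^2+q(q-1)\le2q^2$. Corollary 2.2 gives a set $S$ of at least $N/16$ tracks such that
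$$\|A\xi\|_2^2\ge\tfrac q5\|\xi\|_2^2\quad\text{for all $\xi$ supported on $S$.} \tag{3}$$

The undirected network consists of two copies, labelled $+1$ and $-1$, of the following graph. Each arc of $D$ becomes an *arc edge* with its own two ends. Each turn becomes a *turn edge* joining the head of its first arc to the tail of its second. For each node of level $0$ or $q+1$, we identify all the arc ends at that node, in both copies, into one terminal. The network has $n=\Theta(q^{11})$ nodes, $2N$ turn edges, and at most $4N/q$ arc edges.

Each $R\subseteq S$ defines an instance $I_R$. It has one *track wire* joining the terminals of each $P\in R$. Let $f$ be the load obtained by sending half of each track wire along each copy of its track. For every edge $e$, add $q^2-\lceil f(e)\rceil$ *filler wires* joining its ends. Then $w^*\le q^2$.

### 5.2 The analysis

We first show that an integral routing of small width yields a signing of $R$ with small error.

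**Lemma 5.1** Let $\Delta\ge1$. If $I_R$ has an integral routing of width at most $q^2+\Delta-1$, then some vector $\xi$ with entries in $\{-1,0,1\}$ and support exactly $R$ satisfies $\|A\xi\|_1\le14N\Delta$.

*Proof:* We may assume that every filler uses its own edge. Suppose that a filler for $e$ takes another path $Q$. If $e$ carries only its own fillers, move this one onto $e$, whose load stays at most $q^2$. Otherwise, take another wire through $e$, let it use $Q$ in place of $e$, delete any cycles, and put the filler on $e$. This increases no load. Either operation increases the number of fillers on their own edges.

The load $g$ of the track wires therefore satisfies $g\le f+\Delta$. Every track wire uses at least $q+1$ arc edges and at least $q$ turn edges, and the paths of $f$ use exactly these numbers. Call a wire *stray* if it uses more than $q+1$ arc edges. Summing $g\le f+\Delta$ over the arc edges shows that at most $4N\Delta/q$ wires are stray.

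A wire that is not stray uses one arc edge per step. Between consecutive arc edges it stays in the complete bipartite graph belonging to one node of one copy. It thus projects to a directed path of $D$, which must be its track. It can miss a turn edge of that track only by making a detour of at least three turn edges. Summing $g\le f+\Delta$ over the turn edges shows that there are at most $N\Delta$ such detours in total.

For $P\in R$, let $\xi(P)$ be the label of the copy used by its wire, or $+1$ if the wire is stray. Let $\hat g$ be the load obtained by routing each $P\in R$ exactly along its track in copy $\xi(P)$. With all sums taken over turn edges,
$$\sum(\hat g-g)^+\le q\cdot\frac{4N\Delta}q+N\Delta=5N\Delta,\qquad\sum(g-f)^+\le2N\Delta.$$
On the two copies, $\hat g-f$ equals $A\xi/2$ and $-A\xi/2$. Hence $\|A\xi\|_1=2\sum(\hat g-f)^+\le14N\Delta$. ∎

Inequality (3) concerns the Euclidean norm, while Lemma 5.1 bounds the sum of absolute values. A counting argument connects the two.

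*Proof of Theorem 1.4:* Suppose that the hypothesis of Lemma 5.1 holds for every $R\subseteq S$, and let $\xi_R$ be the resulting vector. Put $\theta=14000\Delta$. The *signature* of $R$ is obtained by rounding each entry of $A\xi_R/\theta$ toward zero. It is an integer vector whose absolute values sum to at most $h=\lfloor N/1000\rfloor$. The number of signatures is at most
$$2^h\binom{N+h}{h}\le(2002e)^{N/1000}\le2^{N/64}\le2^{|S|/4}.$$

Some signature is therefore shared by at least $2^{3|S|/4}$ sets. A Hamming ball of radius $|S|/5$ contains at most $2^{0.73|S|}$ sets. So two sets $R,R'$ with the same signature differ in more than $|S|/5\ge N/80$ tracks. Every entry of $A(\xi_R-\xi_{R'})$ has absolute value at most $2\theta$, and (3) gives
$$4\theta^2N\ge\frac q5\cdot\frac N{80}.$$
Thus $\Delta=\Omega(\sqrt q)$. Some instance $I_R$ consequently has $w_{\min}\ge q^2+\Omega(\sqrt q)\ge w^*+\Omega(n^{1/22})$. ∎

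## 6 A matching algorithm

In this section we prove Theorem 1.2. We work in a directed network. An undirected edge can be replaced by two opposite arcs, which at most doubles the error. We say that a change of routing has *error $E$* if it raises each load by at most $E$ and does not raise the total length.

### 6.1 Preparing the flow

First minimize total length over the paths of the input, subject to no load increasing. A basic optimal solution has at most $k+m$ positive variables, so at most $m$ wires are split. We set the other wires aside. From now on there are at most $m\le n^2$ wires.

Put $b=\lceil4\log n\rceil$. A routing is *prepared* if each wire has at most $m$ paths and all weights are multiples of $2^{-b}$. Any collection of unit flows, one per wire, can be prepared with error 1, as follows. Decompose each flow into at most $m$ paths, discarding cycles. Round the weights down to multiples of $2^{-b}$. Give the remainder, which is at most $m2^{-b}\le n^{-2}$, to the shortest of the wire's paths.

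We remove fractional bits one at a time, as in [15]. This is easy when there are few sources.

**Lemma 6.1** A fractional routing whose wires have at most $h$ distinct sources can be made integral with error $O(\sqrt{h\log n})$.

*Proof:* Prepare the routing, and combine the wires of each source into one flow with integral demands. Suppose that all arc values are multiples of $\delta=2^{-s}$, where $s\ge1$. In each flow, every node meets an even number of arcs whose value is an odd multiple of $\delta$. Ignoring directions, split these arcs into closed trails and orient each trail. This gives a circulation equal to $\pm1$ on these arcs and to 0 elsewhere.

Add $\pm\delta$ times its circulation to each flow, choosing the signs by Lemma 2.3(a). The flows stay nonnegative and become multiples of $2\delta$, with error $O(\delta\sqrt{h\log n})$. Do this for $s=b,\dots,1$, and decompose the resulting integral flows into paths. ∎

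### 6.2 Choosing hubs

Let $H$ be a set of nodes, called *hubs*. If a path meets $H$, its *trunk* is the part from its first hub $u$ to its last hub $v$, and its *type* is $(u,v)$. Paths that avoid $H$ have an empty trunk and form one further type. The arcs of a path outside its trunk are *loose*. The *loose load* of an arc is the total weight of the paths on which it is loose.

Part (b) of the next lemma is the sampling argument of Ullman and Yannakakis [18]. Part (a) is related to approximately stable committee selection [12].

**Lemma 6.2** Given a prepared routing of $K$ wires, we can find in expected polynomial time:

(a) for any integer $1\le t\le K$, a set of at most $t(1+\log n)$ hubs for which every loose load is at most $16K/t$;

(b) a set of at most $\lceil\sqrt n\rceil$ hubs for which every path has $O(\sqrt n\log n)$ loose arcs.

*Proof:* (a) Call a non-hub node of a path *exposed* on that path if no hub precedes it or no hub follows it. Call a node *heavy* if the paths on which it is exposed have total weight above $8K/t$. Every loose arc has an exposed end, so it suffices to eliminate the heavy nodes. Adding hubs never creates one.

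Let $U$ be the current set of heavy nodes, and add $t$ independent uniform samples from $U$ to $H$. The first $j$ nodes of $U$ on a path are all missed with probability $(1-j/|U|)^t$. These probabilities sum over $j\ge1$ to at most $|U|/t$, and the same holds from the other end of the path. The expected exposed weight, summed over $U$, is therefore at most $2K|U|/t$.

It follows that at most $|U|/4$ nodes remain heavy in expectation. With probability at least $1/2$ their number is at least halved; otherwise we discard the samples and try again. After at most $1+\log n$ halvings, no heavy node remains.

(b) Sample $\lceil\sqrt n\rceil$ nodes. A given set of $\lceil6\sqrt n\ln n\rceil$ nodes is missed with probability at most $n^{-6}$. Apply this to the initial and final segments of each of the at most $n^4$ paths. ∎

### 6.3 Exchanging trunks

The next lemma is the core of the algorithm. We round while preserving the total weight of each type, and we control only the loose loads. Afterwards we put the original trunk flow back.

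**Lemma 6.3** Given a prepared routing and a nonempty hub set $H$, we can make all but $2b(|H|^2+1)$ wires integral in expected polynomial time. The error is $O(\sqrt{|H|\log n})$ plus

(a) $O(\sqrt\tau\log n+\log^2n)$, if every loose load is at most $\tau$; or

(b) $O(\sqrt\tau\log^{3/2}n)$, if every path has at most $\tau$ loose arcs.

*Proof:* Let $T=|H|^2+1$ be the number of types. Regard paths of different wires as distinct, and let $x_P$ be their initial weights.

*Step 1: changing the weights.* We run through $\delta=2^{-b},\dots,2^{-1}$, declaring some wires *deferred* along the way. At the start of stage $\delta$, all weights of undeferred wires are multiples of $\delta$.

Call a path of an undeferred wire *odd* if its weight is an odd multiple of $\delta$. Each such wire has an even number of odd paths, and we pair them up. Form a multigraph on the types, in which each pair is an edge joining the types of its two paths.

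We decompose this multigraph into short cycles, as in [8]. Loops and parallel pairs count as cycles. If there are more than $2T$ edges, repeatedly deleting nodes of degree at most two leaves a nonempty graph of minimum degree at least three. Breadth-first search in that graph finds a cycle of length $O(\log T)$. We can therefore extract edge-disjoint cycles, each involving at most $c=O(\log n)$ paths, until at most $2T$ pairs remain. The owners of the remaining pairs are deferred at the end of this stage.

Orient each extracted cycle $C$. For each of its pairs, set $u_C(P)=1$ for the path at the head and $u_C(P)=-1$ for the path at the tail. The vector $u_C$ sums to zero over each wire and over each type. Define
$$v_C(e)=\sum_{P:\ e\text{ is loose on }P}u_C(P).$$
Choose signs for the vectors $v_C$ by Lemma 2.3, and add $\delta\sum_C\pm u_C$ to the weights. The weights remain nonnegative, and those of the undeferred wires become multiples of $2\delta$. The loose loads change by $\delta\sum_C\pm v_C$, so their total length does not increase.

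In case (a), let $B$ be the largest loose load before the stage. Each odd path has weight at least $\delta$, so $\sum_Cv_C(e)^2\le cB/\delta$. By Lemma 2.3(a), each loose load changes by at most $\sqrt{\beta\delta B}$, where $\beta=2c\ln(4m)=O(\log^2n)$. Hence $\sqrt B$ grows by at most $\sqrt{\beta\delta}/2$. The sum of $\sqrt\delta$ over all stages is less than 3, so $\sqrt B\le\sqrt\tau+2\sqrt\beta$ throughout. The total change in a loose load is at most
$$3\sqrt\beta\,(\sqrt\tau+2\sqrt\beta)=O(\sqrt\tau\log n+\log^2n).$$

In case (b), we have $\|v_C\|_2\le c\sqrt\tau$. Lemma 2.3(b) bounds the change in one stage by $O(\delta\sqrt\tau\log^{3/2}n)$, and the values of $\delta$ sum to less than 1.

Let $y_P$ be the final weights. At most $2bT$ wires are deferred, and every other wire has a single path of weight 1.

*Step 2: restoring the trunks.* For each type $(u,v)$ of positive total weight, let $\phi_{uv}$ be the average of its trunks under the *initial* weights $x$. This is a unit flow from $u$ to $v$. For every path $P$ of that type, send $y_P$ units along $P$ as far as $u$, then along $\phi_{uv}$, and then along $P$ from $v$. A path that avoids the hubs simply carries $y_P$ units.

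Each wire still has a unit flow from its source to its sink. Every type has the same total weight under $x$ and $y$, so the flows $\phi_{uv}$ together contribute exactly the initial trunk load on every arc. The only error so far is the change in loose loads from Step 1.

*Step 3: rounding the trunks.* An undeferred wire can now be fractional only in its middle part, which is a unit flow starting at a hub. Regard these middle parts as wires with at most $|H|$ sources, and apply Lemma 6.1. Reattach the initial and final parts, and delete any cycles. ∎

### 6.4 The complete algorithm

The algorithm appears in Figure 1. There $K$ denotes the current number of split wires. We set wires aside as they become integral, and we prepare the remaining routing before each choice of hubs.

> **ROUND**
>
> 1. Pass to a basic solution, so that $K\le\min\{k,m\}$.
> 2. If $K>n$, choose hubs by Lemma 6.2(b) and apply Lemma 6.3(b).
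> 3. While $K\ge160\log^3n$, choose hubs by Lemma 6.2(a) with $t=\lfloor\sqrt{K/(160\log^3n)}\rfloor$ and apply Lemma 6.3(a).
> 4. Apply Lemma 6.1 to the remaining wires.

Figure 1: Procedure ROUND.

*Proof of Theorem 1.2:* Put $\mu=\min\{n,k\}$. Line 2 acts only when $\mu=n$. It has $\tau=O(\sqrt n\log n)$, so its error is $O(n^{1/4}\log^2n)$, and it leaves $O(n\log n)$ split wires. In all cases, line 3 begins with $K=O(\mu\log n)$.

In an iteration of line 3, we have $|H|^2+1\le8t^2\log^2n$ and $b\le5\log n$. At most $80t^2\log^3n\le K/2$ wires therefore remain split. The loose loads are at most $\tau=16K/t=O(\sqrt K\log^{3/2}n)$, so the iteration has error $O(K^{1/4}\log^{7/4}n)$. Since $K$ at least halves each time, these errors sum to
$$O\bigl((\mu\log n)^{1/4}\log^{7/4}n\bigr)=O(\mu^{1/4}\log^2n).$$

Line 4 involves $O(\log^3n)$ sources and has error $O(\log^2n)$. No step increases the total length. There are $O(\log n)$ iterations, each taking expected polynomial time. ∎

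## References

[1] A. Abboud and G. Bodwin. The 4/3 additive spanner exponent is tight. *Journal of the ACM*, 64, 2017.

[2] M. Andrews, J. Chuzhoy, V. Guruswami, S. Khanna, K. Talwar, and L. Zhang. Inapproximability of edge-disjoint paths and low congestion routing on undirected graphs. *Combinatorica*, 30, 2010.

[3] N. Bansal, D. Dadush, and S. Garg. An algorithm for Komlós conjecture matching Banaszczyk's bound. *SIAM Journal on Computing*, 48, 2019.

[4] N. Bansal and V. Nagarajan. Approximation-friendly discrepancy rounding. In *IPCO*, 2016. arXiv:1512.02254.

[5] G. Bodwin, C. Deng, J. Gao, G. Hoppenworth, J. Upadhyay, and C. Wang. The discrepancy of shortest paths. In *ICALP*, 2024. arXiv:2401.15781.

[6] G. Bodwin and G. Hoppenworth. Folklore sampling is optimal for exact hopsets: confirming the $\sqrt n$ barrier. In *FOCS*, 2023. arXiv:2304.02193.

[7] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *SODA*, 2011.

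[8] T. Chu, Y. Gao, R. Peng, S. Sachdeva, S. Sawlani, and J. Wang. Graph sparsification, spectral sketches, and faster resistance computation, via short cycle decompositions. In *FOCS*, 2018.

[9] J. Chuzhoy, V. Guruswami, S. Khanna, and K. Talwar. Hardness of routing with congestion in directed graphs. In *STOC*, 2007.

[10] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[11] W. Hesse. Directed graphs requiring large numbers of shortcuts. In *SODA*, 2003.

[12] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.

[13] R. M. Karp, F. T. Leighton, R. L. Rivest, C. D. Thompson, U. V. Vazirani, and V. V. Vazirani. Global wire routing in two-dimensional arrays. *Algorithmica*, 2:113–129, 1987.

[14] P. Klein, S. Plotkin, C. Stein, and É. Tardos. Faster approximation algorithms for the unit capacity concurrent flow problem with applications to routing and finding sparse cuts. *SIAM Journal on Computing*, 23, 1994.

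[15] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European Journal of Combinatorics*, 7, 1986.

[16] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families III: sharper restricted invertibility estimates. *Israel Journal of Mathematics*, 247, 2022. Numbering as in arXiv:1712.07766.

[17] P. Raghavan and C. D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. *Combinatorica*, 7, 1987.

[18] J. D. Ullman and M. Yannakakis. High-probability parallel transitive-closure algorithms. *SIAM Journal on Computing*, 20, 1991.
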